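# GRADIENT-ACCURATE GUIDANCE REQUIRES TEMPORAL DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## Abstract

A guided diffusion sampler is driven by the spatial gradient of a learned value function. Temporal-difference (TD) training was recently shown to control this gradient over convex classes, without using the score of the base model. We prove a converse. Take any score-free training rule that acts on one example at a time, with arbitrary noising, derivatives and nonlinearities. Suppose it satisfies an oracle inequality for the gradient on every data distribution, with any norm and any constant on the right-hand side. Then its linearization, unless it vanishes, passes information only from cleaner to noisier levels and contains an infinitesimal temporal difference at every level. No such rule controls more than one spatial derivative, and its approximation term must involve more than half a time derivative. Among unbiased linear rules, only TD dissipates exactly the energy norm. The proofs attach to each rule a holomorphic function with nonnegative real part on the Siegel half-space. We also remove convexity from the positive theory. For any network with a linear output layer trained by stochastic TD updates, excess cross-entropy $\varepsilon^2$ implies sampling error $\widetilde O(\sqrt d\,\varepsilon+d\varepsilon^2)$ in KL divergence, up to optimization and initialization terms.

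## 1 Introduction

Guidance steers a pretrained diffusion model toward a class or a reward by adding $\nabla\log f$ to its drift, where $f$ estimates the conditional mean $f^*$ of the target given the noisy state (Dhariwal & Nichol, 2021). The function $f$ is usually fitted by regression on noised data, independently of the generator. Regression controls the values of $f$, whereas the sampler uses its gradient.

Anonymous (2027) showed that bootstrapping across adjacent noise levels repairs this mismatch. Over a convex class, the TD fixed point satisfies an oracle inequality in a norm that includes the spatial gradient. That result does not say whether bootstrapping is essential. A better rule might work at a single noise level, or dispense with the stop-gradient. It might control second derivatives, which analyses of deterministic samplers often require, or avoid the time derivative in the approximation term. The result also excludes the neural networks on which the method is run.

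We rule out each of these alternatives for score-free rules that work on all data distributions, and we give a guarantee for neural networks. The converse does not assume that a rule uses trajectories, Bellman equations or several noise levels. The temporal structure is a conclusion. Our contributions are as follows.

- **A converse to the TD oracle inequality.** Any oracle inequality for the gradient forces an infinitesimal temporal difference and the direction of the stop-gradient. Its left side cannot contain more than one spatial derivative, and its right side must contain more than half a time derivative (Theorem 1).
- **Structure of training rules.** We describe all unbiased linear rules and show that each is determined by the quadratic form it dissipates (Theorem 2). For stable rules, the response to spatial frequency $|\xi|$ is bounded by the response to temporal rate $2|\xi|^2$ (Theorem 3).
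- **Arbitrary networks.** Along stochastic TD training, cross-entropy controls guidance error and terminal KL divergence. This needs no convexity, smoothness of the network, lower bound on class probabilities, or convergence of the iterates (Theorem 4).

### 1.1 Related work

The link between TD and Dirichlet forms is due to Ollivier (2018) and Liu & Olshevsky (2021). Mou (2025) and Anonymous (2027) derive Sobolev oracle inequalities for diffusion models from related identities, and Shen et al. (2026) study stationary points of stop-gradient objectives. These works analyse given rules. So do the classical facts that TD is not a gradient (Barnard, 1993) and that the squared TD error has the wrong minimizer (Sutton & Barto, 2018, Chapter 11).

Chang et al. (2026) and Xie et al. (2026) control the gradient through a penalty that biases the estimate. Denker et al. (2024) and Suchkov (2026) avoid this bias by evaluating the base score, which places them outside our converse. Sahu et al. (2026) bound the guidance error by $\widetilde O(d\varepsilon)$ for bounded data, assuming bounds on the gradient and Laplacian of the log-classifier. Theorem 4 replaces those assumptions by TD training.

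Several ideas in our proofs come from elsewhere. The representation in Theorem 2 is an analogue of Osband's principle (Fissler & Ziegel, 2016), proved through completeness of products in the manner of Calderón (1980). Conjugation by exponentials follows Davies (1987). The deduction of causality from positivity has a precedent in passive network theory (Youla et al., 1959). In Theorem 4, testing the update against the weights is the device of Brandfonbrener & Bruna (2020). The resulting identity is an entropic form of the equality between belief movement and uncertainty reduction (Augenblick & Rabin, 2021). The subsequent integration by parts is the one used by Xie et al. (2026) to bound regularization bias.

## 2 Problem setup

Let $X_s=X_0+\beta_s$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$ independent of the data. Variance-preserving schedules reduce to this one by rescaling. Fix $0<\delta<T$, put $\Omega=[\delta,T]\times\mathbb R^d$, and write
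$$k_a(s,x)=(2\pi s)^{-d/2}e^{-|x-a|^2/2s},\qquad e_a=k_a/k_0 .$$
Integrals over $\Omega$ are with respect to $ds\,dx$ unless another measure is shown.

A *finite law* $P$ of $(X_0,Q)\in\mathbb R^d\times\{0,1\}$ has marginal $\pi=\sum_i\pi_i\delta_{a_i}$ with finitely many atoms, and $q_i=P(Q=1\mid X_0=a_i)\in(0,1)$. Its noised density and value function are
$$\rho_\pi=\sum_i\pi_ik_{a_i},\qquad f^*=f_q:=\rho_\pi^{-1}\sum_i\pi_iq_ik_{a_i}.$$
Set $\|h\|_\pi^2=\int_\Omega|h|^2\rho_\pi$. A subscript $a$ stands for $\pi=\delta_a$.

Let $\mathcal S$ be the algebra of smooth complex functions on $\Omega$ whose derivatives all grow at most exponentially, and let $\mathcal S_b$ consist of its real bounded elements. Put
$$\|f\|_{m,\ell}=\max_{|j|\le m}\sup_\Omega e^{-\ell|x|}|\partial^jf|,$$
where derivatives are taken in $s$ and $x$. A bilinear form $B$ is *continuous* if, for some $m$ and every $\ell$, $|B(f,g)|\le C_\ell\|f\|_{m,\ell}\|g\|_{m,\ell}$. Continuous linear functionals are defined likewise. A *predictor* is an $f\in\mathcal S_b$ with values in a compact subset of $(0,1)$.

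**Training rules.** A *rule* assigns to each example $(a,Q)$ and each predictor $f$ a real linear functional $U_{a,Q}(f)[\cdot]$ on $\mathcal S_b$. It updates a model by
$$\theta\leftarrow\theta-\eta\,U_{a,Q}(f_\theta)[\nabla_\theta f_\theta].$$
Internal randomness is averaged out. A rule may therefore noise the example in any way, compare any number of points, differentiate the model, and place stop-gradients anywhere. It does not otherwise depend on the data law, so it cannot evaluate the score. Write $U_P=\mathbb E_PU_{X_0,Q}$.

**Assumption 1 (Differentiability at one constant).** *The maps $t\mapsto U_{a,Q}(f+tg)[g]$ are continuous at $0$. For some constant $\bar q\in(0,1)$ there are continuous bilinear forms $B_{a,Q}$ with*
$$\tfrac{d}{dt}U_{a,Q}(\bar q+tf)[g]\big|_{t=0}=B_{a,Q}(f,g),\qquad f,g\in\mathcal S_b .$$
*The linearization $B_a:=\bar qB_{a,1}+(1-\bar q)B_{a,0}$ is nonzero for some $a$.*

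As in Anonymous (2027), a *solution* over a convex class $\mathcal F$ is an $\hat f\in\mathcal F$ with $U_P(\hat f)[v-\hat f]\ge0$ for all $v\in\mathcal F$. We ask for an oracle inequality only on the smallest convex classes.

**Definition 1.** A rule is *gradient-accurate* if every finite law $P$ admits a seminorm $N_P$ on $\mathcal S_b$ such that
$$\|\nabla(\hat f-f^*)\|_\pi\le\inf_{v\in\mathcal F}N_P(v-f^*)\tag{1}$$
for every closed line segment $\mathcal F$ of predictors, possibly a single point, and every solution $\hat f$ over $\mathcal F$.

The seminorm $N_P$ may contain any number of derivatives and an arbitrarily large constant, both depending on $P$.

**The TD rule.** Fix $\lambda>0$ and let $\alpha(s)=e^{-2\lambda(s-\delta)}$. Given $X_0=a$, the expectation of $\sum_k\alpha(s_k)\{f(s_k,X_{s_k})-f(s_{k-1},X_{s_{k-1}})\}g(s_k,X_{s_k})$ converges, as the grid is refined, to the second term of
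$$U^{\rm TD}_{a,Q}(f)[g]=\int_{\mathbb R^d}\big[k_a(f-Q)g\big](\delta,x)\,dx+\int_\Omega\alpha\,g\,(\partial_s-\tfrac12\Delta)(k_af).\tag{2}$$
This is the discounted rule of Anonymous (2027), written in forward time and stopped at $\delta$. Their energy identity and oracle inequality take the following form.

**Proposition 1 (after Anonymous, 2027).** *The rule (2) satisfies Assumption 1 and is gradient-accurate. For real $g$,*
$$B^{\rm TD}_a(g,g)=\tfrac12\int[k_ag^2](\delta,x)\,dx+\tfrac{\alpha(T)}2\int[k_ag^2](T,x)\,dx+\int_\Omega\alpha k_a\big(\tfrac12|\nabla g|^2+\lambda g^2\big).\tag{3}$$

See Appendix C.2 for the proof.

## 3 Necessity of temporal differences

We detect a temporal difference through the expression $B_a(e^{-w/s}f,e^{w/s}g)$ for large $w>0$. A term acting within one noise level does not depend on $w$. A term reading values from cleaner levels with finite total weight stays bounded. A derivative $\partial_sf$ contributes $wf/s^2$.

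**Theorem 1 (Converse to the TD oracle inequality).** *Suppose a rule satisfies Assumption 1 and is gradient-accurate.*

*(i) Temporal difference. There are $\gamma>0$ and a Radon measure $\kappa\ge\gamma\,ds\,dx$ on $\Omega$ such that, for all $a\in\mathbb R^d$ and $f,g\in\mathcal S$,*
$$B_a(f,g)=\int_\Omega g\,(\partial_s-\tfrac12\Delta)(k_af)\,d\kappa+B'_a(f,g),\qquad B'_a(e^{-w/s}f,e^{w/s}g)=o(w)\quad(w\to+\infty).\tag{4}$$

*(ii) Stop-gradient. If $f$ is supported in $\{s\ge s_1\}$ and $g$ in $\{s\le s_0\}$, with $s_0<s_1$, then $B_a(f,g)=0$.*

*Now let $P$ be any finite law with all $q_i=\bar q$.*

*(iii) At most one spatial derivative. Let $\sigma>1$ and let $\chi\in C_c^\infty(\Omega)$ be real and nonzero. No seminorm $N_P$ makes (1) hold with its left side replaced by $\big(\int_\delta^T\|\chi(\hat f-f^*)\|^2_{H^\sigma(\mathbb R^d)}ds\big)^{1/2}$.*

*(iv) More than half a time derivative. Every $N_P$ satisfying (1) obeys, for every nonzero $g\in\mathcal S_b$,*
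$$\limsup_{\eta\to\infty}\ \eta^{-1/2}\big\{N_P(g\cos(\eta/s))+N_P(g\sin(\eta/s))\big\}=\infty .$$

See Appendix C for the proof. The remainder in (4) may contain spatial operators, but it cannot cancel the time derivative, whose sign is that of TD. Part (ii) says that, to first order, the correction at one level ignores predictions at noisier levels. TD attains the limit $\sigma=1$ in (iii). By (iv), no choice of rule puts the energy norm on both sides of the oracle inequality, and extra spatial derivatives on the right do not help.

**Corollary 1.** *A rule satisfying Assumption 1 is not gradient-accurate in either of the following cases.*

*(a) For some nonzero $g\in\mathcal S_b$, $B_0(e^{-i\eta/s}g,e^{i\eta/s}g)$ is bounded in $\eta\in\mathbb R$.*

*(b) The form $B_0$ is symmetric.*

Case (a) includes every rule that treats noise levels separately, whatever spatial derivatives or comparisons it uses. It also includes TD with a fixed positive step, so the step must shrink as the class becomes rougher. Case (b) includes gradients of twice continuously differentiable losses.

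### 3.1 Unbiased rules

A *linear rule* is a family $(B_a)$ of continuous bilinear forms that are real on real functions. Put $B_\pi=\sum_i\pi_iB_{a_i}$, and define the *dissipation*
$$\mathcal D_\pi(h)=\operatorname{Re}B_\pi(h,\bar h)=\mathcal D_\pi(\operatorname{Re}h)+\mathcal D_\pi(\operatorname{Im}h).$$
The rule is *unbiased* if
$$\sum_i\pi_iB_{a_i}(f_r-r_i,g)=0\tag{5}$$
for all finitely supported $\pi$, real vectors $r$, and $g\in\mathcal S$. This says that the true value function is always a fixed point. The rule is *stable* if $\mathcal D_a\ge0$ for every $a$. If stability fails, the mean dynamics diverge exponentially for some model with one feature.

**Theorem 2 (Representation and uniqueness).** *A linear rule is unbiased if and only if*
$$B_a(f,g)=B_0(e_af,g)\qquad\text{for all }a,f,g.\tag{6}$$
*Two unbiased linear rules with the same dissipation coincide. In particular, TD is the only unbiased linear rule with dissipation (3). The same statements hold when all data points are restricted to an open ball about the origin.*

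See Appendix A for the proof. The dissipation fixes only the symmetric part of a rule. Theorem 2 shows that unbiasedness then fixes the antisymmetric part, which in TD is the part that prevents it from being a gradient.

### 3.2 From temporal response to spatial control

For real $g\in\mathcal S$, define the *temporal response*
$$F_{\pi,g}(w)=B_\pi(e^{-w/s}g,e^{w/s}g),\qquad w\in\mathbb C .$$

**Theorem 3 (Stable rules).** *Let $(B_a)$ be an unbiased, stable linear rule.*

*(a) $F_{\pi,g}$ is entire and has nonnegative real part on $\{\operatorname{Re}w\ge0\}$.*

*(b) The conclusion of Theorem 1(ii) holds.*

*(c) There is a nonnegative Radon measure $\kappa$ such that, for all $a,f,g$,*
$$\lim_{w\to+\infty}w^{-1}B_a(e^{-w/s}f,e^{w/s}g)=\int_\Omega s^{-2}fg\,k_a\,d\kappa .\tag{7}$$

*(d) For every nonzero $\xi\in\mathbb R^d$ with $|\xi|\ge2\max_i|a_i|$,*
$$\inf_{\eta\in\mathbb R}\mathcal D_\pi\big(g\,e^{i(\xi\cdot x+\eta)/s}\big)\le21\,F_{\pi,g}(2|\xi|^2).\tag{8}$$

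See Appendix B for the proof. Inequality (8) is the central estimate. Its left side measures how weakly the rule can react to a spatial oscillation, while its right side involves only dependence on time. Gradient control needs the left side to grow like $|\xi|^2$, so $F_{\pi,g}$ must grow at least linearly. By (a), it cannot grow faster. The travelling wave in the counterexample of Anonymous (2027, Proposition 1) suggested these test functions.

### 3.3 Data in a known ball

Theorem 1 uses data points throughout $\mathbb R^d$, and this is needed. If $|a|\le R$ is known in advance, the rule
$$\int_\Omega k_a(f-Q)(Vg-\Delta g),\qquad V=1+(R+|x|)^2/2s^2,$$
treats levels separately. Its dissipation $\int_\Omega\{k_a|\nabla g|^2+(Vk_a-\frac12\Delta k_a)g^2\}$ controls the gradient. The next result shows that a weight of order $R^2$ on the value error is then unavoidable.

**Proposition 2 (Bounded data).** *Let a linear rule be unbiased for data in $\{|a|<R\}$, where $R\le\infty$. Suppose that $\mathcal D_a(h)\ge\int_\Omega\gamma(s)k_a|\nabla h|^2$ for these $a$ and all $h$, with $\gamma\ge0$ continuous. Then, for real $g$,*
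$$F_{0,g}(w)\ge\int_\Omega\gamma k_0\big(|\nabla g|^2+2w\,s^{-2}g^2\big),\qquad 0\le w<R^2/8 .$$

See Appendix B.2 for the proof. A rule that treats levels separately has constant $F_{0,g}$, so $\mathcal D_0(g)\ge\frac{R^2}{4}\int_\Omega\gamma s^{-2}k_0g^2$. For data with coordinates of order one, $R^2$ is of order $d$. By contrast, (3) involves neither $R$ nor $d$. For $R=\infty$, the proposition gives $\kappa\ge2\gamma\,ds\,dx$, and TD attains equality with $\gamma=\alpha/2$.

## 4 TD guidance with arbitrary networks

Let $Y\in\{1,\dots,K\}$ be a label, with $K\ge2$ and every label of positive probability. Assume that $X_0$ has finite moments of all orders; no constant below depends on them. Let $p^*_s(x)$ be the law of $Y$ given $X_s=x$, and let $\rho_s$ be the density of $X_s$. Take a grid $\delta=s_0<\dots<s_M=T$, and set
$$h_k=\log(s_k/s_{k-1}),\qquad h=\max_kh_k,\qquad L=\log(T/\delta).$$

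**Training.** The network has logits $z_k(x)=W\phi_k(x)$ and predictions $p_k=\operatorname{softmax}(z_k)$. The features $\phi_k$ are measurable with polynomial growth. We use the categorical TD objective from the image experiments of Anonymous (2027), with a cross-entropy anchor. With $p_k$ and $\phi_k$ evaluated at $X_{s_k}$, it is
$$-\log p_0(Y)+\sum_{k=1}^M\mathrm{KL}(\operatorname{sg}p_{k-1}\,\|\,p_k),$$
where sg is the stop-gradient. Its semi-gradient in $W$ is
$$G=\sum_{k=0}^M(p_k-p_{k-1})\phi_k^\top,$$
where $p_{-1}$ is the one-hot vector of $Y$.

Start from a deterministic $W_0$ and run $W_{j+1}=W_j-\eta\widehat G_j$ for $0\le j<n$. Given the past, $\widehat G_j$ is an unbiased estimate of $\mathbb EG$ for the current network. *The features may change between iterations in any way determined by the past.* Put $\sigma^2=n^{-1}\sum_j\mathbb E\|\widehat G_j\|_F^2$, and output the network at a uniformly random iteration $j<n$.

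**Sampling.** For $s_{k-1}<s<s_k$, interpolate by averaging the logits over the remaining noise of that step:
$$z_s(x)=\mathbb E\,z_k(x+\sqrt{s_k-s}\,Z),\qquad p_s=\operatorname{softmax}(z_s),\qquad Z\sim N(0,I).$$
Let $v_s(x,y)$ be the projection of $\nabla\log p_s(y\mid x)$ onto the ball of radius $\sqrt{A/s}$, and let $v_s^*=\nabla\log p_s^*$. Run the reverse SDE with drift $\nabla\log\rho_s+v_s(\cdot,y)$ from $\rho_T$, and denote its law at level $\delta$ by $\widehat\mu^y$.

The excess cross-entropy at level $k$ is $\mathrm{ex}_k=\mathbb E\,\mathrm{KL}(p^*_{s_k}\|p_k)$. Averaging also over training, define
$$\varepsilon^2=\mathbb E\Big[\mathrm{ex}_M+\sum_{k=1}^Mh_k\,\mathrm{ex}_k\Big]+h\log K .$$

**Theorem 4 (Guidance error for arbitrary networks).** *There is a universal constant $C$ such that, for every $A\ge32d$,*
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_\delta\mid Y)\,\|\,\widehat\mu^Y\big)-I(Y;X_T)&\le\tfrac12\int_\delta^T\mathbb E|v_s-v_s^*|^2(X_s,Y)\,ds\\&\le C\Big\{\frac{\|W_0\|_F^2}{\eta n}+\eta\sigma^2+\big(\sqrt{d(L+\log K)}+\log K\big)\varepsilon+A\varepsilon^2+Le^{-A/64}\Big\}.\end{aligned}$$
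*For a network with $\mathbb EG=0$, the first two terms in braces can be omitted.*

See Appendix D for the proof. If $\sigma$ stays bounded, the choice $\eta\asymp n^{-1/2}$ makes the optimization terms $O(n^{-1/2})$. The last sentence of the theorem covers every stationary point. This includes those of a scheme with a moving-average target, since the two networks agree there.

The theorem does not assert that training reaches small cross-entropy. It says that a TD-trained network which does reach it also guides accurately. The constant is uniform as $h\to0$, so the averaging of logits can be arbitrarily slight.

## 5 Conclusion

For score-free rules that work on every data distribution, an oracle inequality for the guidance gradient forces a temporal difference and a stop-gradient. One derivative is the most that such a rule can control, and TD is the unique unbiased linear rule that dissipates the energy norm. For neural networks, TD updates of the output layer suffice to convert value accuracy into guidance accuracy.

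The results have limits. The converse describes the linearization of a rule at a constant predictor. It does not cover rules that evaluate the score or couple different examples, and for data in a known ball it takes the quantitative form of Proposition 2. Theorem 4 is conditional on cross-entropy and uses the exact base SDE. We have not shown that its rate, or the exponent $1/2$ in Theorem 1(iv), is optimal.

## A Unbiased linear rules

This appendix proves Theorem 2. For $(\zeta,\omega)\in\mathbb C^d\times\mathbb C$, let
$$E_{\zeta,\omega}(s,x)=\exp\{(\zeta\cdot x+\omega)/s\},$$
where the dot product is bilinear. Then $e_a=E_{a,-|a|^2/2}$. Let $O$ be $\mathbb R^d$ or an open ball about the origin.

**Lemma 1.** *Let $\Lambda$ be a continuous linear functional and $B$ a continuous bilinear form on $\mathcal S$.*

*(a) Each $f\in\mathcal S$ has compactly supported cutoffs $f_n$ with $\Lambda(f_n)\to\Lambda(f)$ and $B(f_n,g_n)\to B(f,g)$.*

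*(b) If $\Lambda(e_ae_b)=0$ for all $a,b\in O$, then $\Lambda=0$.*

*(c) If $B(e_af,g)=B(f,e_ag)$ for all $a\in O$ and all $f,g$, then $B(f,g)=B(fg,1)$.*

*(d) If $\Lambda(g^2)\ge0$ for all real $g$, then $\Lambda$ is integration against a nonnegative Radon measure.*

See Appendix A.1 for the proof. We first deduce Theorem 2, with data points in $O$.

**Representation.** If (6) holds, then (5) follows from $\sum_i\pi_ie_{a_i}(f_r-r_i)=0$.

Conversely, assume (5) and fix $g$. Repeated atoms are allowed in (5), since they can be merged by averaging $r$. Use the atoms $0,b_1,b_2,b_3$, weights proportional to $1,t_1,t_2,t_3$, and $r=(0,0,0,1)$. With $u=t_1e_{b_1}+t_2e_{b_2}$, this gives
$$\Big(B_0+\sum_{i=1}^3t_iB_{b_i}\Big)\Big(\frac{t_3e_{b_3}}{1+u+t_3e_{b_3}},\,g\Big)=t_3B_{b_3}(1,g).$$
Divide by $t_3$ and let $t_3\downarrow0$:
$$(B_0+t_1B_{b_1}+t_2B_{b_2})\Big(\frac{e_{b_3}}{1+u},\,g\Big)=B_{b_3}(1,g).$$
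Substitute $(1+u)^{-1}=1-u+u^2-u^3/(1+u)$. All denominators are at least one. Hence, for each $m$ and large $\ell$, the preceding limit holds in $\|\cdot\|_{m,\ell}$, and the last term is $O((t_1+t_2)^3)$ in that norm. The coefficient of $t_1t_2$ must therefore vanish. Writing $\Lambda_a(h)=B_a(h/e_a,g)$, we obtain
$$\Lambda_{b_1}(h)+\Lambda_{b_2}(h)=2\Lambda_0(h),\qquad h=e_{b_1}e_{b_2}e_{b_3}.$$
Permuting the $b_i$ gives three such equations with the same $h$. Together they imply $\Lambda_{b_1}(h)=\Lambda_0(h)$. Apply Lemma 1(b) to the functional $f\mapsto(\Lambda_{b_1}-\Lambda_0)(e_{b_1}f)$. It vanishes identically, which is (6).

**Uniqueness.** The difference of two unbiased rules with equal dissipation is an unbiased rule whose forms $B_a$ are all antisymmetric. By (6),
$$B_0(e_af,g)=-B_0(e_ag,f)=B_0(f,e_ag).$$
Lemma 1(c) makes $B_0$ symmetric. Thus $B_0=0$, and (6) gives $B_a=0$ for every $a$. ∎

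### A.1 Proof of Lemma 1

(a) Take $f_n=\chi(x/n)f$, where $\chi$ is smooth, compactly supported, radially nonincreasing, and equal to one near the origin. For each $m$ and large $\ell$, $\|f_n-f\|_{m,\ell}\to0$.

(b) On each bounded set of parameters, the Taylor series of $(\zeta,\omega)\mapsto E_{\zeta,\omega}$ converges in $\|\cdot\|_{m,\ell}$ for large $\ell$. Thus $\Lambda(E_{\zeta,\omega})$ is entire. The map $(a,b)\mapsto(a+b,-(|a|^2+|b|^2)/2)$ is a submersion where $a\ne b$. So this entire function vanishes on an open subset of $\mathbb R^{d+1}$, and hence everywhere.

In the coordinates $(x/s,1/s)$, a compactly supported $f$ extends to an element of $C_c^\infty(\mathbb R^{d+1})$. Fourier inversion writes $f$ as an integral of the functions $E_{i\xi,i\eta}$ against a Schwartz function. The norms $\|E_{i\xi,i\eta}\|_{m,1}$ grow polynomially, so $\Lambda$ commutes with this integral and $\Lambda(f)=0$. Now apply (a).

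(c) Using the hypothesis twice shows that $h\mapsto B(hf,1)-B(f,h)$ vanishes at $h=e_ae_b$. Apply (b).

(d) If $h\ge0$ is compactly supported, then $\sqrt{h+t}\in\mathcal S$ for $t>0$, so $\Lambda(h)\ge0$. The Riesz theorem represents $\Lambda$ on compactly supported functions. By (a) and monotone convergence, the representation extends to nonnegative $h\in\mathcal S$. Every real element of $\mathcal S$ is a difference of two such functions. ∎

## B Stable linear rules

This appendix proves Theorem 3 and Proposition 2. We use the Herglotz representation in a half-plane (see Garnett, 2007, Chapter I). If $F$ is entire and $\operatorname{Re}F\ge0$ on $\{\operatorname{Re}w\ge0\}$, there are $c\ge0$ and $b\in\mathbb R$ such that, for $\operatorname{Re}w>0$,
$$F(w)=cw+ib+\frac1\pi\int_{\mathbb R}\Big(\frac1{w-i\eta}-\frac{i\eta}{1+\eta^2}\Big)\operatorname{Re}F(i\eta)\,d\eta,$$
where $\int(1+\eta^2)^{-1}\operatorname{Re}F(i\eta)\,d\eta<\infty$. It has three standard consequences.

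- (H1) $\operatorname{Re}F$ dominates the Poisson integral of its boundary values.
- (H2) $F(w)/w\to c$ as $w\to\infty$ nontangentially, and $\operatorname{Re}F(w)/w$ is nonincreasing on $(0,\infty)$.
- (H3) $|F(w)|\le C(1+|w|)^2$ for $\operatorname{Re}w\ge1$.

For complex $g\in\mathcal S$, define
$$\Phi_g(\zeta,w)=B_0\big(E_{\zeta,\omega}\,g,\ E_{-\zeta,-\omega}\,\bar g\big),\qquad\omega=-w-\tfrac12\zeta\cdot\zeta .$$
This function is entire, by the Taylor series argument in Lemma 1(b).

**Lemma 2 (Positivity on the Siegel half-space).** *Suppose $\operatorname{Re}w=\frac12|\zeta|^2$ and (6) holds at $a=2\operatorname{Re}\zeta$. Then*
$$\operatorname{Re}\Phi_g(\zeta,w)=\mathcal D_a\big(E_{-\bar\zeta,-\bar\omega}\,g\big).\tag{9}$$
*If the rule is unbiased and stable, then $\operatorname{Re}\Phi_g\ge0$ on $\{\operatorname{Re}w\ge\frac12|\zeta|^2\}$.*

See Appendix B.1 for the proof. We now prove Theorem 3. Translating the data and the functions together preserves unbiasedness and stability, so a statement proved at $a=0$ has a translated version at every $a$. Write $B^w(f,g)=B_0(e^{-w/s}f,e^{w/s}g)$, so that $B^w(g,\bar g)=\Phi_g(0,w)$.

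**Part (a).** For $\pi=\delta_0$, this is Lemma 2 at $\zeta=0$. Translate and average over the atoms.

**Part (b).** By (6), it suffices to treat $a=0$. The function $F(w)=B^w(f,g)$ is entire. By polarization it is a linear combination of four functions $\Phi_h(0,w)$, so (H3) bounds it polynomially on $\operatorname{Re}w\ge1$. Continuity of $B_0$ bounds it polynomially on $0\le\operatorname{Re}w\le1$. For $\operatorname{Re}w\le0$, continuity and the support conditions give
$$|F(w)|\le C(1+|w|)^{2m}\exp\{-|\operatorname{Re}w|(s_0^{-1}-s_1^{-1})\}.$$
By Liouville's theorem, $F$ is a polynomial. It tends to zero along the negative real axis, so $B_0(f,g)=F(0)=0$.

**Part (c).** By (H2) and polarization, $B^\infty(f,g)=\lim_{w\to+\infty}B^w(f,g)/w$ exists, and
$$0\le B^\infty(g,\bar g)\le\operatorname{Re}B^1(g,\bar g).$$
Cauchy–Schwarz then shows that $B^\infty$ is continuous.

Fix $a\in\mathbb R^d$. The parameters $\zeta=a$ and $w$ give $E_{\zeta,\omega}=e^{-w/s}e_a$, so $B^w(e_ag,\bar g/e_a)=\Phi_g(a,w)$. By Lemma 2, $\Phi_g(\cdot,w)$ has nonnegative real part on the ball of radius $\sqrt{2w}$. For large $w$, the Borel–Carathéodory inequality on the complex line through $a$ gives
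$$|\Phi_g(a,w)-\Phi_g(0,w)|\le\frac{2|a|}{\sqrt{2w}-|a|}\operatorname{Re}\Phi_g(0,w)=o(w).$$
Hence $B^\infty(e_ag,\bar g/e_a)=B^\infty(g,\bar g)$. Polarizing gives $B^\infty(e_af,g)=B^\infty(f,e_ag)$.

By Lemma 1(c) and (d), $B^\infty(f,g)=\int fg\,d\mu$ for a nonnegative measure $\mu$. Set $d\kappa=s^2k_0^{-1}d\mu$. Replacing $f$ by $e_af$ and using (6) proves (7).

**Part (d).** Put $\tau=|\xi|^2$ and $u=\operatorname{Re}\Phi_g$. At $\zeta=i\xi$ and $w=\tau/2-i\eta$ we have $a=0$ and $\omega=i\eta$. So (9) reads
$$u(i\xi,\tau/2-i\eta)=\mathcal D_0(gE_{i\xi,i\eta}).$$
Apply (H1) in the half-plane $\operatorname{Re}w\ge\tau/2$, at the point $w=2\tau$. For $|\eta|\le\tau$, the Poisson kernel is at least $6/(13\pi\tau)$. Therefore
$$\int_{-\tau}^\tau\mathcal D_0(gE_{i\xi,i\eta})\,d\eta\le\frac{13\pi\tau}{6}\,u(i\xi,2\tau).$$
The function $t\mapsto u(t\,i\xi,2\tau)$ is harmonic and nonnegative on the disc $|t|\le2$. Harnack's inequality gives $u(i\xi,2\tau)\le3u(0,2\tau)=3F_{0,g}(2\tau)$. Since $13\pi/2<21$, translation to an atom $a$ yields
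$$\int_{|\eta+\xi\cdot a|\le\tau}\mathcal D_a(gE_{i\xi,i\eta})\,d\eta\le21\,\tau\,F_{a,g}(2\tau).$$
When $|\xi|\ge2|a|$, the range of integration contains $[-\tau/2,\tau/2]$. The integrand is nonnegative, so we may restrict to this interval and average over the atoms. Dividing by $\tau$ proves (8). ∎

### B.1 Proof of Lemma 2

Since $\operatorname{Re}(\zeta\cdot\zeta)=|\operatorname{Re}\zeta|^2-|\operatorname{Im}\zeta|^2$, the condition $\operatorname{Re}w=\frac12|\zeta|^2$ is equivalent to $2\operatorname{Re}\omega=-|a|^2/2$. Thus $e_a=|E_{\zeta,\omega}|^2$. For $h=E_{-\bar\zeta,-\bar\omega}\,g$, it follows that $e_ah=E_{\zeta,\omega}g$ and $\bar h=E_{-\zeta,-\omega}\bar g$. By (6), $B_a(h,\bar h)=\Phi_g(\zeta,w)$, which proves (9).

Now fix $w$ with $\operatorname{Re}w\ge0$. The function $\operatorname{Re}\Phi_g(\cdot,w)$ is harmonic on $\mathbb C^d$. By (9) and stability, it is nonnegative on the sphere $|\zeta|^2=2\operatorname{Re}w$. The minimum principle extends the inequality to the enclosed ball. ∎

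### B.2 Proof of Proposition 2

Theorem 2 gives (6) for $|a|<R$. Fix a real unit vector $b$ and let $\zeta=\sqrt{2w}\,e^{i\theta}b$. Then $a=2\operatorname{Re}\zeta$ satisfies $|a|<R$. From (9) and $e_a=|E_{\zeta,\omega}|^2$,
$$\operatorname{Re}\Phi_g(\zeta,w)\ge\int_\Omega\gamma k_0\,|\nabla g-s^{-1}\bar\zeta g|^2 .$$
Average over $\theta$. The left side becomes $F_{0,g}(w)$ by the mean value property, and the cross term on the right vanishes. ∎

## C Proofs for the converse theorem

This appendix proves Theorem 1, Corollary 1 and Proposition 1. The next lemma extracts the hypotheses of Theorem 3 from the oracle inequality.

**Lemma 3.** *Suppose a rule satisfies Assumption 1 and is gradient-accurate. Then its linearization is unbiased and stable.*

*Moreover, let $P$ be a finite law with all $q_i=\bar q$. Suppose (1) holds for $P$ with a nonzero seminorm $\mathsf M$ in place of $\|\nabla\cdot\|_\pi$ and a seminorm $N$ on the right. Then there is $C<\infty$ such that, for all $v,h\in\mathcal S_b$,*
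$$\mathsf M(h)^2\le C\,\mathcal D_\pi(h),\qquad|B_\pi(v,h)|\le C\,N(v)\,\mathcal D_\pi(h)^{1/2}.\tag{10}$$

See Appendix C.1 for the proof. By this lemma, Theorem 3 applies to the linearization, and Theorem 3(b) is part (ii) of Theorem 1. Below we apply (10) to the real and imaginary parts of complex functions.

**Part (i).** Take $\kappa$ from Theorem 3(c). The integral in (4) converges, because $k_0\kappa$ integrates every element of $\mathcal S$. Replacing $(f,g)$ by $(e^{-w/s}f,e^{w/s}g)$ adds exactly $w\int s^{-2}fgk_a\,d\kappa$ to this integral. So (7) gives the estimate for $B'_a$.

For the lower bound, use (10) with $\pi=\delta_0$ and $\mathsf M=\|\nabla\cdot\|_0$. For real compactly supported $g$, we have $|\nabla(gE_{i\xi,i\eta})|^2\ge|\xi|^2s^{-2}g^2$. Thus (8) gives
$$|\xi|^2\int_\Omega s^{-2}g^2k_0\le21\,C\,F_{0,g}(2|\xi|^2).$$
Divide by $|\xi|^2$ and let $|\xi|\to\infty$. By (7),
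$$\int_\Omega s^{-2}g^2k_0\le42\,C\int_\Omega s^{-2}g^2k_0\,d\kappa .$$
Since $g$ is arbitrary, $\kappa\ge(42C)^{-1}ds\,dx$.

**Part (iii).** Suppose such an inequality holds, and let $\mathsf M$ be the seminorm on its left side. Write $\widehat\chi_s$ for the unitary Fourier transform of $\chi(s,\cdot)$. Since $|\widehat\chi_s|^2$ is even, Jensen's inequality gives, for every $\eta$,
$$\mathsf M(E_{i\xi,i\eta})^2=\int_\delta^T\!\!\int(1+|y+\xi/s|^2)^\sigma|\widehat\chi_s(y)|^2\,dy\,ds\ge(|\xi|/T)^{2\sigma}\int_\Omega\chi^2 .$$
By (10), by (8) with $g=1$, and by (H2), the infimum of the left side over $\eta$ is $O(|\xi|^2)$. This is impossible for $\sigma>1$.

**Part (iv).** Suppose the limit superior is finite, and let $F=F_{\pi,g}$. With $h=e^{-i\eta/s}g$, we have $F(i\eta)=B_\pi(h,\bar h)$. The second bound in (10) gives, for large $|\eta|$,
$$|F(i\eta)|^2\le C'|\eta|\operatorname{Re}F(i\eta).$$
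The function $H=1/(1+F)$ is bounded and holomorphic on the closed right half-plane, with positive real part. For large $|\eta|$,
$$\operatorname{Re}H(i\eta)\ge\frac{1+\operatorname{Re}F(i\eta)}{2+2|F(i\eta)|^2}\ge\frac{c'}{|\eta|}$$
with $c'>0$. The Poisson formula and monotone convergence then give
$$w\operatorname{Re}H(w)=\frac1\pi\int\frac{w^2}{w^2+\eta^2}\operatorname{Re}H(i\eta)\,d\eta\longrightarrow\infty\qquad(w\to+\infty).$$
However, part (i) gives $F(w)/w\to\int s^{-2}g^2\rho_\pi\,d\kappa>0$, so $wH(w)$ has a finite limit. This contradiction completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** If the rule were gradient-accurate, then $F=F_{0,g}$ would satisfy $\lim_{w\to+\infty}F(w)/w>0$ for every nonzero $g\in\mathcal S_b$. In case (a), $F$ is bounded on the imaginary axis and grows polynomially in the right half-plane. It is therefore bounded there, by the Phragmén–Lindelöf principle. In case (b), $F$ is even. Its real part is then nonnegative on all of $\mathbb C$, so $F$ is constant. Both conclusions contradict linear growth. ∎

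### C.1 Proof of Lemma 3

We repeatedly use one observation. If $\theta>0$ and $U_P(f+\theta g)[g]\le0$, then $f+\theta g$ is a solution over the segment $[f,f+\theta g]$.

**Unbiasedness and stability.** Let $P$ be a finite law, and let $g\in\mathcal S_b$ have $\nabla g\not\equiv0$. Over the segment $[f^*,f^*+\theta g]$, the right side of (1) is zero. The observation therefore forces
$$U_P(f^*+\theta g)[g]>0\qquad\text{for all small }\theta>0.\tag{11}$$
Let $\theta\downarrow0$, and repeat with $-g$. This gives $U_P(f^*)[g]=0$. Such functions $g$ span $\mathcal S_b$, so $U_P(f^*)=0$.

Now take $q_i=\bar q+tr_i$, so that $f^*=\bar q+tf_r$. Differentiating $U_P(f^*)[g]=0$ at $t=0$ gives
$$\sum_i\pi_i\big\{B_{a_i}(f_r,g)+r_i\big(U_{a_i,1}(\bar q)-U_{a_i,0}(\bar q)\big)[g]\big\}=0 .$$
The case of one atom shows that $(U_{a,1}(\bar q)-U_{a,0}(\bar q))[g]=-B_a(1,g)$. Substituting proves (5) for $g\in\mathcal S_b$, and Lemma 1(a) extends it to $\mathcal S$.

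Next apply (11) to one atom $a$ with $q=\bar q$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $B_a(g,g)\ge0$ whenever $\nabla g\not\equiv0$. This covers all nonzero compactly supported $g$. Lemma 1(a) gives stability.

**The bounds (10).** One-point segments show that $\mathsf M\le N$. We claim that
$$|B_\pi(v,g)|\,\mathsf M(g)\le2N(v)\,\mathcal D_\pi(g),\qquad v,g\in\mathcal S_b.\tag{12}$$
We may assume that $B_\pi(v,g)<0$. Take $\theta>0$ with $\theta\mathcal D_\pi(g)<|B_\pi(v,g)|$. For small $t>0$,
$$U_P\big(\bar q+t(v+\theta g)\big)[g]=t\,B_\pi(v+\theta g,g)+o(t)<0 .$$
So $\bar q+t(v+\theta g)$ is a solution over the segment joining it to $\bar q+tv$. The oracle inequality gives $\mathsf M(v+\theta g)\le N(v)$, whence $\theta\,\mathsf M(g)\le2N(v)$. Taking the supremum over admissible $\theta$ proves (12).

By (6), $B_\pi(f,g)=B_0(\rho_\pi f/k_0,g)$. Since the linearization is nonzero, Lemma 1(a) provides compactly supported real $v_0,g_0$ with $B_\pi(v_0,g_0)=1$. Let $\mathcal D_\pi(h)\le1$, and choose the sign of $h$ so that $B_\pi(v_0,h)\ge0$. Then (12), applied to $(v_0,g_0+h)$, gives
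$$\mathsf M(h)\le\mathsf M(g_0)+4N(v_0)\{\mathcal D_\pi(g_0)+1\}=:C_1 .$$
Choose $g_1$ with $\mathsf M(g_1)=C_1+1$. Both $g_1$ and $g_1+h$ have $\mathsf M\ge1$ and dissipation at most $2\mathcal D_\pi(g_1)+2$. Applying (12) to each and subtracting gives $|B_\pi(v,h)|\le C_2N(v)$. Both bounds in (10) follow by homogeneity. ∎

### C.2 Proof of Proposition 1

The rule is affine in $f$, and Gaussian decay makes its bilinear part continuous. Since $k_a$ solves the heat equation,
$$g\,(\partial_s-\tfrac12\Delta)(k_ag)=\tfrac12(\partial_s-\tfrac12\Delta)(k_ag^2)+\tfrac12k_a|\nabla g|^2 .$$
Multiplying by $\alpha$ and integrating gives (3).

The function $\rho_\pi f^*$ also solves the heat equation, so $U_P(f)[g]=B_\pi(f-f^*,g)$. For a solution $\hat f$ and $v\in\mathcal F$, put $h=\hat f-v$. The variational inequality, Cauchy–Schwarz and (3) give
$$\mathcal D_\pi(h)\le B_\pi(f^*-v,h)\le C\,N_0(v-f^*)\,\mathcal D_\pi(h)^{1/2},$$
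where
$$N_0(u)^2=\int[\rho_\pi u^2](\delta,x)\,dx+\big\|\rho_\pi^{-1}(\partial_s-\tfrac12\Delta)(\rho_\pi u)\big\|_\pi^2 .$$
By (3) and the triangle inequality, (1) holds with $N_P=\|\nabla\cdot\|_\pi+C'N_0$. ∎

## D Proof of the guarantee for arbitrary networks

For a positive classifier $p$ that is $C^1$ in $x$, put $r=(\sqrt{p(y)})_{y\le K}$, and define $r^*$ likewise. Functions at level $s$ are evaluated at $X_s$. Set
$$\mathcal I(p)=\tfrac12\int_\delta^T\mathbb E\sum_yp_s(y)|\nabla\log p_s(y)|^2\,ds=2\int_\delta^T\mathbb E|\nabla r_s|^2\,ds,\qquad\mathcal V(p)=\int_\delta^T\mathbb E|r_s-r_s^*|^2\,\frac{ds}s .$$
Let $H$ denote Shannon entropy. De Bruijn's identity gives
$$\mathcal I(p^*)=H(Y\mid X_T)-H(Y\mid X_\delta)\le\log K.\tag{13}$$

The first lemma shows that TD limits the gradient energy of the network to that of the true posterior. The second shows that value accuracy and this energy bound together give gradient accuracy.

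**Lemma 4 (Energy bound).** *For a fixed network, interpolated as in Section 4,*
$$\mathcal I(p)-\mathcal I(p^*)\le\langle\mathbb EG,W\rangle+C\sqrt{\mathrm{ex}_M}\,\log K,\qquad\mathcal V(p)\le\sum_kh_k\,\mathrm{ex}_k+h\log K .$$

See Appendix D.1 for the proof.

**Lemma 5 (From energy to guidance).** *For every positive classifier that is $C^1$ in $x$ with $\mathcal I(p)<\infty$, and every $A\ge32d$,*
$$\tfrac12\int_\delta^T\mathbb E|v_s-v^*_s|^2ds\le2\{\mathcal I(p)-\mathcal I(p^*)\}+C\sqrt{d(L+\log K)\,\mathcal V(p)}+9A\,\mathcal V(p)+CLe^{-A/64}.$$

See Appendix D.2 for the proof.

To prove Theorem 4, we may assume $\sigma<\infty$. Expand $\|W_{j+1}\|_F^2$, take expectations, and sum over $j$. This gives
$$\frac1n\sum_{j<n}\mathbb E\langle\widehat G_j,W_j\rangle\le\frac{\|W_0\|_F^2}{2\eta n}+\frac{\eta\sigma^2}2 .$$
By conditional unbiasedness, the left side is the mean of $\langle\mathbb EG,W\rangle$ for the output network. At a stationary point this quantity is zero. Apply Lemmas 4 and 5 conditionally on training, and use Jensen's inequality for the square roots. This proves the second inequality of the theorem.

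Given $Y=y$, the true reverse process starts from $\mathrm{Law}(X_T\mid Y=y)$ and has drift $\nabla\log\rho_s+v_s^*(\cdot,y)$. The added drift $v_s$ is bounded, so Girsanov's theorem defines the sampler. The relative entropy of the two path laws is the initial relative entropy plus half the expected integrated squared drift difference. The initial term averages to $I(Y;X_T)$. Data processing gives the first inequality. ∎

### D.1 Proof of Lemma 4

The coordinates of $p_k-p_{k-1}$ sum to zero, so $z_k$ may be replaced by $\log p_k$ in $\langle G,W\rangle$. Telescoping the entropies gives the pathwise identity
$$\langle G,W\rangle=\sum_{k=0}^M\langle p_k-p_{k-1},\log p_k\rangle=-\log p_0(Y)+\sum_{k=1}^M\mathrm{KL}(p_{k-1}\|p_k)-H(p_M).\tag{14}$$

Let $\psi(z)=\log\sum_ye^{z(y)}$ and $\bar z=\mathbb E[z_k(X_{s_k})\mid X_{s_{k-1}}]$. Conditioning on $X_{s_{k-1}}$ gives
$$\mathbb E\,\mathrm{KL}(p_{k-1}\|p_k)=\mathbb E\,\mathrm{KL}(p_{k-1}\|\operatorname{softmax}\bar z)+\mathbb E[\psi(z_k)-\psi(\bar z)] .$$
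On $(s_{k-1},s_k)$, the process $z_s(X_s)$ is a square-integrable forward martingale running from $\bar z$ to $z_k(X_{s_k})$. Since $\nabla^2\psi=\operatorname{diag}(p)-pp^\top$, Itô's formula identifies $\mathbb E[\psi(z_k)-\psi(\bar z)]$ with the contribution of this interval to $\mathcal I(p)$. Thus $\mathcal I(p)\le\sum_k\mathbb E\,\mathrm{KL}(p_{k-1}\|p_k)$. Combining this with (13), (14) and $\mathbb E[-\log p_0(Y)]\ge H(Y\mid X_\delta)$ yields
$$\mathcal I(p)-\mathcal I(p^*)\le\langle\mathbb EG,W\rangle+\mathbb E[H(p_M)-H(p_T^*)] .$$

On the convex set $\{r\ge0,\ |r|\le1\}$, the gradient of $-\sum_yr_y^2\log r_y^2$ has norm at most $2+2(\sum_yr_y^2\log^2r_y^2)^{1/2}$. The function $t\log^2t$ increases on $(0,e^{-2})$, so splitting the sum at $r_y^2=e^{-2}/K$ bounds it by $2(2+\log K)^2$. Hence $H(p_M)-H(p_T^*)\le C|r_M-r_T^*|\log K$. The inequality $|r-r^*|^2\le\mathrm{KL}(p^*\|p)$ now proves the first claim.

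Cross-entropy is convex in the logits, and $X_{s_k}-X_s$ is independent of $(X_s,Y)$. The cross-entropy of $p_s$ is therefore at most that of $p_k$. It follows that
$$\mathbb E|r_s-r_s^*|^2\le\mathbb E\,\mathrm{KL}(p_s^*\|p_s)\le\mathrm{ex}_k+H(Y\mid X_{s_k})-H(Y\mid X_{s_{k-1}}).$$
Integrating against $ds/s$ and summing over $k$ proves the second claim. ∎

### D.2 Proof of Lemma 5

**Posterior moments.** Fix $s$, and put
$$Z=(X_s-X_0)/\sqrt s,\qquad\bar Z=\mathbb E[Z\mid X_s],\qquad\bar Z_Y=\mathbb E[Z\mid X_s,Y],\qquad S=2|\bar Z|^2+2|\bar Z_Y|^2 .$$
Tweedie's formula gives $s|v_s^*|^2=|\bar Z_Y-\bar Z|^2\le S$. Jensen's inequality gives $\mathbb Ee^{S/16}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Hence, for $A\ge32d$,
$$\mathbb E[S^2\mathbf 1\{S>A\}]\le C\,2^{d/2}e^{-A/32}\le Ce^{-A/64}.\tag{15}$$

**Second derivatives of the true posterior.** Write $\Delta_\rho=\Delta+\nabla\log\rho_s\cdot\nabla$, and let $\rho^y_s$ be the density of $X_s$ given $Y=y$. The function $r^*_s(y)$ is a constant multiple of $\sqrt{\rho_s^y/\rho_s}$. Therefore
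$$\frac{\Delta_\rho r_s^*(y)}{r_s^*(y)}=\frac{\Delta\sqrt{\rho_s^y}}{\sqrt{\rho_s^y}}-\frac{\Delta\sqrt{\rho_s}}{\sqrt{\rho_s}},\qquad s\,\frac{\Delta\sqrt{\rho_s}}{\sqrt{\rho_s}}=\tfrac12\big(\mathbb E[|Z|^2\mid X_s]-d\big)-\tfrac14|\bar Z|^2 .$$
The second formula also holds for $\rho^y_s$, with conditioning on $(X_s,Y=y)$. The difference of the two conditional means of $|Z|^2$ has second moment at most $\operatorname{Var}|Z|^2=2d$. Also, $(|\bar Z_Y|^2-|\bar Z|^2)^2\le s|v_s^*|^2S$. Splitting at $S=32d$ and using (15),
$$s^2\,\mathbb E|\Delta_\rho r_s^*|^2\le d+\tfrac18\mathbb E[s|v_s^*|^2S]\le Cd\,(1+s\,\mathbb E|v_s^*|^2).$$
Integrating against $ds/s$ and applying (13) gives
$$\Gamma^2:=\int_\delta^Ts\,\mathbb E|\Delta_\rho r_s^*|^2\,ds\le Cd(L+\log K).$$

**Gradient error.** Expand the square and integrate by parts:
$$\begin{aligned}2\int_\delta^T\mathbb E|\nabla(r-r^*)|^2ds&=\mathcal I(p)-\mathcal I(p^*)+4\int_\delta^T\mathbb E\langle r-r^*,\Delta_\rho r^*\rangle\,ds\\&\le\mathcal I(p)-\mathcal I(p^*)+4\Gamma\sqrt{\mathcal V(p)} .\end{aligned}\tag{16}$$
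Spatial cutoffs justify the integration by parts for almost every $s$. Indeed, $r-r^*$ is bounded, and $\nabla r$, $\nabla r^*$ and $\Delta_\rho r^*$ lie in $L^2(\rho_s)$.

**Clipping.** For each label,
$$r\,(\nabla\log p-v^*)=2\nabla(r-r^*)-(r-r^*)v^* .$$
Where $|v^*|\le\sqrt{A/s}$, the projection satisfies $|v-v^*|\le\min\{|\nabla\log p-v^*|,\,2\sqrt{A/s}\}$. Using $r^*\le r+|r-r^*|$, we get
$$r^*|v-v^*|\le2|\nabla(r-r^*)|+3\sqrt{A/s}\,|r-r^*| .$$
Elsewhere $S>A$ and $|v-v^*|^2\le4|v^*|^2\le4S/s$. Square, sum over labels, and apply (15):
$$\mathbb E|v_s-v_s^*|^2\le8\,\mathbb E|\nabla(r_s-r_s^*)|^2+\frac{18A}s\,\mathbb E|r_s-r_s^*|^2+\frac Cs\,e^{-A/64}.$$
Integrating over $s$ and inserting (16) proves the lemma. ∎
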